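# Rational maps meet mixing times: a uniform positivity criterion for conservative generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Itkin and Kazbek showed that a rational map $r(\gamma L)$ of a conservative, eventually positive generator is positive above some threshold step when $0\le r(\infty)<1$. We determine when the mixing time controls this threshold. Let $r(0)=1$, let the poles of $r$ lie in the open right half-plane, and write $r(-x)=r(\infty)+cx^{-k}+\cdots$ as $x\to\infty$. The threshold is at most a constant times the uniform mixing time, for all irreducible conservative Metzler generators, if and only if $0\le r(\infty)<1$ and $c>0$. If $r$ is also A-stable, then $r(\gamma L)^N$ is positive once $N\gamma$ exceeds a constant times the mixing time, however small $\gamma$ is.

Both bounds extend to eventually positive generators. The time scale is then the mixing time $T$ of a backward Euler map, with step $\sigma$, whose powers from the $k$th on are nonnegative, and the many-step bound requires $\gamma^2\ge C\sigma T$.

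For Metzler generators we find the exact one-step constant in the limit of small mixing tolerance. It is $4/(3\pi)$ for Padé$(0,2)$. An L-stable Padé approximant passes the criterion exactly when its order is 1 or 2 modulo 4, and its constant then grows like the square of its degree. For second-order upwind discretizations of separable, uniformly parabolic Fokker–Planck equations on a box, with no mixed derivative and on fine meshes, the A-stable maps that pass are positive after a mesh-independent time for all $\gamma\ge Ch^{3/2}$.

## 1 Introduction

A conservative discretization of the Fokker–Planck equation is a linear system whose matrix $L$ has zero column sums. A one-step method replaces its propagator by $r(\gamma L)^N$, where $r$ is rational, $\gamma$ is the step and $N$ is the number of steps. Mass is conserved automatically, but the sign of the density can be lost. Second-order upwind matrices have negative off-diagonal entries. Even without such entries, no rational method of order two is positive for all generators and steps [4].

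The main theorem of Itkin and Kazbek [1, Theorem 2 and Corollary 3] recovers positivity at large steps. If $L$ is eventually exponentially positive and $0\le r(\infty)<1$, then $r(\gamma L)>0$ above a finite threshold. For Padé$(0,2)$ they bound the threshold by a multiple of $\delta^{-1}(K/p_*)^{1/2}$. Here $\delta$ is the spectral gap, $K$ is an eigenvector condition number and $p_*$ is the smallest stationary mass, which is about $e^{-36}$ in one of their benchmarks. They leave open sharper estimates and the relation between the degree of $r$ and its threshold.

We address both questions, and we also obtain positivity at steps far below the one-step threshold. The argument rests on three observations.

### 1.1 Observation $\mathcal A$

The value $r(\infty)$ describes a limit at fixed $L$. Before that limit is reached, entries between nodes of small stationary mass can be dominated by the next term $cx^{-k}$ of $r(-x)$. For Metzler generators, the sign of $c$ separates thresholds logarithmic in $1/p_*$ from thresholds that can be a power of $1/p_*$. The two-stage Radau IIA method and TR-BDF2 pass the test of [1], and both have the unfavourable sign.

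### 1.2 Earlier work on positivity thresholds

**Eventual positivity.** The matrix theory is developed in [8]. For the exponential, a threshold logarithmic in $1/p_*$ is recorded in [2]. That estimate uses exponential decay in the step, which a rational function does not have. Uniform maximum and anti-maximum principles for resolvents of a fixed operator are studied in [9]. Our negative result for the Laplacian is a discrete relative of the failure of such anti-maximum principles.

**Rational approximations.** Bolley and Crouzeix [4] characterized unconditional positivity by absolute monotonicity on the negative axis. The representation of $r$ as the Laplace transform of a signed measure is standard [5]. Thresholds for finite element heat equations, including the Padé$(0,2)$ method, appear in [6, 7]. In that Dirichlet setting the leading term of $r$ at infinity already enters the large-step analysis of a fixed matrix. Positivity at small steps is obtained in [3] by a nonlinear limiter. Our estimates concern the unmodified linear method and are uniform over generators.

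**Borrowed tools.** Positivity of coefficients of high powers of a fixed series is treated in [10, 11]. We need a version uniform in an additional parameter, and prove it from the classical recurrence for powers of a series. Factorization through $\ell^2$, Nash's method and hypercube examples come from the theory of mixing times [12, 13]. Our resolvent estimate for upwind matrices follows the factorization idea of Lorenz [14].

### 1.3 Observation $\mathcal B$

When $L$ is not Metzler, its short-time propagator is signed. We therefore expand $r(\gamma L)$ in powers of a backward Euler map $(I-\sigma L)^{-1}$. If $0\le r(\infty)<1$ and $c>0$, a long initial segment of this expansion has nonnegative coefficients. The remaining powers are already close to equilibrium.

### 1.4 Observation $\mathcal C$

For $r^N$, the length of that initial segment grows linearly in $N$. A-stability and von Neumann's inequality control the rest. The quantity to compare with the mixing time is thus the elapsed time $N\gamma$.

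The paper has four main results. First, we prove a positivity bound for the whole class of generators in [1], with a constant depending only on $r$ (Theorem 1). Second, we show that our condition on $r$ is necessary (Theorem 2). Third, for Metzler generators we identify the optimal constant and its growth along the Padé table (Theorems 4 and 6). Fourth, we obtain mesh-independent thresholds for the Diagonal Frog operators on fine meshes (Theorem 7), a property observed numerically in [1].

These results concern a fixed generator. They do not cover the splitting of [1] with its mixed-derivative factor, and they give no positivity during the initial transient.

Section 2 fixes notation, Section 3 presents the general theory, Section 4 applies it to upwind discretizations, and Section 5 concludes. The proofs are in Appendix A.

## 2 Generators and rational maps: a summary

Inequalities and absolute values of matrices are entrywise.

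**Generators.** Let $\mathcal L$ consist of the real square matrices $L$, of any size at least two, with the following properties:

- $\mathbf 1^\top L=0$;
- zero is an algebraically simple eigenvalue, with eigenvector $p>0$ normalized by $\mathbf 1^\top p=1$;
- all other eigenvalues have negative real part.

This is the class of [1]. Put $\Pi=p\mathbf 1^\top$ and $p_*=\min_i p_i$. Let $\delta$ be the distance from the nonzero spectrum to the imaginary axis. We call $L$ *Metzler* if its off-diagonal entries are nonnegative, and *reversible* if $L\operatorname{diag}(p)$ is symmetric.

**Rational maps.** Throughout, $r$ is a nonconstant real rational function with $r(0)=1$, a finite value $r_\infty$ at infinity, and all poles in $\operatorname{Re}z>0$. It is *A-stable* if $|r|\le1$ on $\operatorname{Re}z\le0$, and *L-stable* if moreover $r_\infty=0$. Define $k\ge1$ and $c\ne0$ by
$$
r(-x)=r_\infty+cx^{-k}+O(x^{-k-1}),\qquad x\to+\infty .
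$$
Our criterion is
$$
0\le r_\infty<1\quad\text{and}\quad c>0. \tag{P}
$$
The one-step threshold is
$$
\gamma_r(L)=\inf\{\gamma_*>0:\ r(\gamma L)\ge0\ \text{for all }\gamma\ge\gamma_*\}\in[0,\infty].
$$
We write $\gamma_0(L)$ for the threshold of backward Euler, $r(z)=1/(1-z)$.

**Mixing times.** For $0<\varepsilon<1$, the uniform mixing time $t_\varepsilon(L)$ is the least $t$ such that $|e^{sL}-\Pi|\le\varepsilon\Pi$ for all $s\ge t$.

For $\sigma>0$ and an integer $n\ge1$, put $P=(I-\sigma L)^{-1}$. We call $(\sigma,n)$ a *$k$-admissible pair* if
$$
P^j\ge0\quad(j\ge k),\qquad |P^j-\Pi|\le\tfrac12\Pi\quad(j\ge n). \tag{1}
$$
Its mixing time is $T=n\sigma$.

Every $L\in\mathcal L$ has such pairs, since $P\to\Pi$ as $\sigma\to\infty$. If $P\ge0$, it suffices to check the second condition at $j=n$, because $P^j-\Pi=(P^n-\Pi)P^{j-n}$.

## 3 Uniform positivity of rational maps

### 3.1 The criterion

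**Theorem 1 (Uniform positivity).** *Let $r$ satisfy* (P). *There are $C,\beta>0$, depending only on $r$, such that the following hold for every $L\in\mathcal L$ and every $k$-admissible pair $(\sigma,n)$, with $T=n\sigma$.*

(a) *$r(\gamma L)\ge\beta\Pi$ for all $\gamma\ge CT$.*

(b) *If $r$ is A-stable, then for every integer $N\ge1$ and every $\gamma>0$,*
$$
r(\gamma L)^N\ge\beta\Pi\qquad\text{whenever}\qquad N\gamma\ge CT,\quad \gamma^2\ge C\sigma T. \tag{2}
$$

*Proof.* See Appendix A.2.

For a Metzler generator, $\sigma$ can be arbitrarily small. The second restriction in (2) then disappears, and the result has a converse.

**Theorem 2 (The uniform criterion).** *The following are equivalent.*

(i) *$r$ satisfies* (P).

(ii) *There is $C$ such that $\gamma_r(L)\le Ct_{1/2}(L)$ for every Metzler $L\in\mathcal L$.*

(iii) *There is such a constant for the reversible Metzler $3\times3$ matrices in $\mathcal L$.*

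*For A-stable $r$, they are also equivalent to:*

(iv) *There is $C$ such that $r(\gamma L)^N>0$ for every Metzler $L\in\mathcal L$, every $\gamma>0$ and every integer $N$ with $N\gamma\ge Ct_{1/2}(L)$.*

*If* (P) *fails, there are matrices $L_\eta$ as in* (iii), *with $p_*=\eta\to0$, for which $t_{1/2}(L_\eta)\le\log(4/\eta)$ and $\gamma_r(L_\eta)\ge C^{-1}\eta^{-1/k}$.*

*Proof.* See Appendix A.3.

### 3.2 Quantitative thresholds

**Corollary 3 (Spectral bound).** *Let $r$ satisfy* (P). *Let $L\in\mathcal L$ be diagonalizable, with an eigenvector matrix of spectral condition number $K$. Then, with $C$ depending only on $r$,*
$$
\gamma_r(L)\le C\min\left\{\Big(\gamma_0(L)+\frac1\delta\Big)\log\frac{2K}{p_*},\ \ \frac1\delta\Big(\frac K{p_*}\Big)^{1/k}\right\}. \tag{3}
$$

*Proof.* See Appendix A.4.

The second term extends the Padé$(0,2)$ estimate of [1], where $k=2$, to every map satisfying (P). The first replaces its power of $K/p_*$ by a logarithm whenever $\gamma_0=O(1/\delta)$.

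**Remark 1 (Why the resolvent appears).** Outside the Metzler class, $T$ cannot be replaced by $t_{1/2}$. Appendix A.3 gives generators with $\delta=1/2$, bounded $K$ and $t_{1/2}\le2\log(4/p_*)$ for which $\gamma_r\ge C^{-1}p_*^{-1/k}$ as $p_*\to0$, for each $r$ satisfying (P). The exponent $1/k$ in (3) is therefore optimal as well.

### 3.3 The sharp constant

Partial fractions give a decaying exponential polynomial $g$ such that
$$
r(z)=r_\infty+\int_0^\infty g(t)e^{tz}\,dt,\qquad \operatorname{Re}z\le0. \tag{4}
$$
Put $G(t)=\int_t^\infty g$. Then $G(0)=1-r_\infty$, and $g(t)\sim ct^{k-1}/(k-1)!$ at zero. Under (P), the *positivity horizon*
$$
\theta(r)=\sup\{\tau>0:\ g\ge0\text{ and }G\ge0\text{ on }[0,\tau]\}
$$
therefore lies in $(0,\infty]$. Define the worst-case ratio
$$
\Gamma_r(\varepsilon)=\sup\{\gamma_r(L)/t_\varepsilon(L):\ L\in\mathcal L\text{ Metzler}\}.
$$

**Theorem 4 (Optimal constant).** *Let $r$ satisfy* (P) *and let $0<\varepsilon<1$.*

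(a) *If $0<\tau<\theta(r)$ and $\varepsilon\int_\tau^\infty|g|\le G(\tau)$, then $\Gamma_r(\varepsilon)\le1/\tau$.*

(b) *$\Gamma_r(\varepsilon)\ge1/\theta(r)$, even if only reversible generators are allowed. Moreover,*
$$
\lim_{\varepsilon\downarrow0}\Gamma_r(\varepsilon)=\frac1{\theta(r)} .
$$

(c) *If $r(z)=e^z+O(z^3)$, then $\theta(r^N)\le CN$ for all $N\ge1$, with $C$ depending only on $r$.*

*Proof.* See Appendix A.5.

**Remark 2 (The waiting time is necessary).** Powers of $r$ inherit (P). Apply (b) to $r^N$ and use (c). For a method of order at least two and every $N$, this gives a reversible Metzler $L$ and a step with $N\gamma\ge t_{1/2}(L)/(2C)$ at which $r(\gamma L)^N$ has a negative entry. For such methods, Theorem 2(iv) is thus optimal up to a constant for every $N$.

### 3.4 The Padé$(0,2)$ factor

For $r_{02}(z)=(1-z+z^2/2)^{-1}$ we have
$$
g(t)=2e^{-t}\sin t,\qquad G(t)=e^{-t}(\cos t+\sin t),\qquad \theta=3\pi/4 .
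$$
For $\tau\le\pi$, summing the negative lobes gives $\int_\tau^\infty|g|=G(\tau)+2/(e^\pi-1)$. Since $G(1.9)>0.093>2/(e^\pi-1)$, Theorem 4 yields
$$
0.424<\frac4{3\pi}\le\Gamma_{r_{02}}(1/2)\le\frac1{1.9}<0.527 .
$$
The many-step constant is also small.

**Proposition 5 (Explicit waiting time).** *If $L\in\mathcal L$ is Metzler, then $r_{02}(\gamma L)^N>0$ whenever $N\gamma\ge4t_{1/2}(L)$.*

*Proof.* See Appendix A.6.

### 3.5 Degree against threshold

The L-stable Padé approximants of $e^z$ are the maps $r_{m-k,m}$ with numerator degree $m-k$, denominator degree $m$ and $k\in\{1,2\}$ [15, Section IV.4]. They are the stability functions of Radau IIA ($k=1$) and Lobatto IIIC ($k=2$).

**Theorem 6 (Padé table).** *Let $k\in\{1,2\}$. The map $r_{m-k,m}$ satisfies* (P) *if and only if $m-k$ is even, that is, if and only if its order $2m-k$ is 1 or 2 modulo 4. As $m\to\infty$ through these values,*
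$$
\frac1{\theta(r_{m-k,m})}\sim\frac{8m^2}{j_{k-1,1}^2},
$$
*where $j_{\nu,1}$ is the first positive zero of the Bessel function $J_\nu$.*

*Proof.* See Appendix A.7.

Table 1 compares the two criteria. It includes the second-order SDIRK maps $(1+(1-2\alpha)z)/(1-\alpha z)^2$ with $\alpha=1\pm1/\sqrt2$. For these, $c=(2\alpha-1)/\alpha^2$ and $G(t)=e^{-t/\alpha}(1-(\alpha-1)t/\alpha^2)$.

| Method | Order | Test of [1] | (P) | $\lim_{\varepsilon\downarrow0}\Gamma_r(\varepsilon)$ |
|---|---|---|---|---|
| Backward Euler | 1 | passes | passes | $0$ |
| Crank–Nicolson | 2 | fails | fails | $\infty$ |
| Padé$(0,2)$ | 2 | passes | passes | $4/(3\pi)$ |
| SDIRK, $\alpha=1+1/\sqrt2$ | 2 | passes | passes | $(\alpha-1)/\alpha^2\approx0.243$ |
| SDIRK, $\alpha=1-1/\sqrt2$ (TR-BDF2) | 2 | passes | fails | $\infty$ |
| Radau IIA, $m$ even | $2m-1$ | passes | fails | $\infty$ |
| Radau IIA, $m$ odd | $2m-1$ | passes | passes | about $1.38m^2$ for large $m$ |
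| Lobatto IIIC, $m$ even | $2m-2$ | passes | passes | about $0.545m^2$ for large $m$ |

*Table 1. Worst-case threshold for Metzler generators, in units of the mixing time.*

## 4 The Diagonal Frog operators

On a uniform grid of $1/h$ cells, consider the flux form
$$
(L\phi)_i=-\frac{\mathcal J_i-\mathcal J_{i-1}}h,\qquad
\mathcal J_i=-a_i\frac{\phi_{i+1}-\phi_i}h+\sum_{l=-1}^{2}b_{il}\phi_{i+l}, \tag{5}
$$
with zero flux at both ends. Assume
$$
0<a_-\le a_i\le a_+,\qquad \sum_l|b_{il}|\le B,
$$
and $b_{il}=0$ when $i+l$ is outside the grid.

This includes the second-order upwind flux of [2, 3],
$$
\tfrac12(3\mu_i\phi_i-\mu_{i-1}\phi_{i-1})-(D_{i+1}\phi_{i+1}-D_i\phi_i)/h,
$$
together with its mirror image and its first-order boundary closure. It suffices that the drift $\mu$ be bounded and that the diffusion $D$ be Lipschitz and bounded away from zero.

Let $L_h$ be a Kronecker sum of $d$ operators of the form (5). The directional factors of [1] correspond to $d=1$.

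**Theorem 7 (Mesh-independent positivity).** *There is $h_0>0$, depending only on $a_\pm,B,d$, such that $L_h\in\mathcal L$ and the following hold for $h\le h_0$. The constants depend only on these parameters and on $r$.*

(a) *$\gamma_0(L_h)\le Ch^3$, and there is a 1-admissible pair with $\sigma\le Ch^3$ and $T\le C$.*

(b) *If $r$ satisfies* (P), *then $\gamma_r(L_h)\le C$. If $r$ is also A-stable, then*
$$
r(\gamma L_h)^N>0\qquad\text{whenever}\qquad N\gamma\ge C,\quad\gamma\ge Ch^{3/2}.
$$

(c) *Suppose $r_\infty=0$, $c<0$ and $d\ge2k$. For the Neumann Laplacian ($a_i=1$, $b_{il}=0$) and any fixed $\gamma>0$, the matrix $r(\gamma L_h)$ has a negative diagonal entry for all sufficiently small $h$.*

*Proof.* See Appendix A.8.

**Remark 3 (Refinement).** Part (b) covers the path $\gamma\asymp h$ along which a second-order scheme is normally refined. Parts (b) and (c) together show that an L-stable method has mesh-independent thresholds for these operators in every dimension if and only if $c>0$.

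## 5 Discussion and Conclusions

The condition $0\le r_\infty<1$ supplies a threshold for each generator. The further condition $c>0$ is exactly what bounds that threshold by the mixing time throughout the Metzler class. For A-stable methods the bound applies to the elapsed time, so it is compatible with step refinement. Measured by backward Euler mixing, it extends to eventually positive generators.

We do not claim that the restriction $\gamma^2\ge C\sigma T$ is optimal. The exact constant of Theorem 4 is proved only for Metzler generators, and Theorem 7 requires a mesh that resolves the drift. Positivity of the composite scheme with strong cross-diffusion, at steps of practical size, remains open.

## Appendix A. Proofs

We use the inner product $\langle x,y\rangle=\sum_i x_i\overline{y_i}/p_i$ and its norm.

Von Neumann's inequality [16] states that $\|F(Q)\|\le\max_{|w|\le1}|F(w)|$ if $Q$ is a Hilbert space contraction and $F$ is analytic near the closed unit disc. Its half-plane form states that $\|F(L)\|\le\sup_{\operatorname{Re}z\le0}|F(z)|$ if $L$ generates a contraction semigroup and $F$ is rational and bounded on that half-plane.

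### A.1 Three lemmas

Assume (P). For $\lambda>0$, write
$$
f(w)=r\big(\lambda(1-1/w)\big),\qquad A(w)=f(w)^N=\sum_{j\ge0}A_jw^j .
$$
Since $f=r_\infty+O(w^k)$, we have $A_j=0$ for $0<j<k$. Subscripts on series denote coefficients, which are zero at negative indices. Inequalities between series are coefficientwise.

**Lemma A.1.** *There are $a>0$, $q<1$ and $\lambda_0$, depending only on $r$, such that for all $N\ge1$ and $\lambda\ge\lambda_0$,*
$$
A_j\ge0\quad(0\le j\le aN\lambda),\qquad \sum_{j\le aN\lambda}A_j\le q .
$$

*Proof.* Put $R(u)=r(-1/u)$ and $u=w/(\lambda(1-w))$, so that $f=R(u)$. Near zero,
$$
\frac{uR'(u)}{R(u)}=\kappa u^\nu\Big(1+\sum_{s\ge1}e_su^s\Big).
$$
Here $(\nu,\kappa)=(0,k)$ if $r_\infty=0$, and $(\nu,\kappa)=(k,kc/r_\infty)$ otherwise. In both cases $\kappa>0$. Choose $\rho\ge1$ such that $e_s$ and the $s$th Taylor coefficient of $R$ have modulus at most $\rho^s$ for all $s\ge1$.

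Let $H=u^\nu A/(1-w)$. Logarithmic differentiation, with $wu'=u/(1-w)$, gives
$$
jA_j=N\kappa\Big(H_j+\sum_{s\ge1}e_s(u^sH)_j\Big). \tag{A.1}
$$
Set
$$
\ell=\nu+1,\quad b=\frac1{3\rho},\quad X=2\Big(\frac{4\ell}b\Big)^\ell,\quad\lambda_0=\frac{4\ell}b,
$$
and take $0<a\le\kappa/(2X)$. For $\lambda\ge\lambda_0$, the integer $\Delta=\lfloor b\lambda/2\rfloor$ is at least $\max(\ell,b\lambda/4)$.

*The signs.* We prove by induction on $j\le aN\lambda$ that
$$
A_j\ge(X/\lambda)H_{j-1}\ge0. \tag{A.2}
$$
The first nonzero coefficient of $A$ is positive. Its index is $j_0=kN$ if $r_\infty=0$, and $j_0=0$ otherwise. For $j\le j_0$ we have $H_{j-1}=0$, so (A.2) holds.

Let $j>j_0$ and assume (A.2) below $j$. Then $H_i$ is nonnegative and nondecreasing for $i\le j-1$. Multiplying the induction hypothesis by the nonnegative series $u^\nu/(1-w)$ gives $H\ge Xu^\ell H$ through degree $j-1$. The coefficients of $u^\ell$ through degree $\Delta$ sum to $\lambda^{-\ell}\binom\Delta\ell$. Hence, for $i\le j-1$,
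$$
H_i\ge X\lambda^{-\ell}\binom\Delta\ell H_{i-\Delta}\ge X\Big(\frac{\Delta}{\ell\lambda}\Big)^\ell H_{i-\Delta}\ge2H_{i-\Delta}.
$$
Summing in blocks of length $\Delta$ yields $\sum_{v\le i}H_v\le2\Delta H_i\le b\lambda H_i$.

In other words, $uH\le bwH$ through degree $j$. Iteration gives
$$
0\le(u^sH)_j\le b^sH_{j-s}\le b^sH_{j-1}\qquad(s\ge1).
$$
Since $\sum_{s\ge1}(\rho b)^s=1/2$, (A.1) implies $jA_j\ge N\kappa(H_j-H_{j-1}/2)$.

If $\nu\ge1$, then $H_j-H_{j-1}=(u^\nu A)_j\ge0$, because only earlier coefficients of $A$ occur. If $\nu=0$, then $H_j=H_{j-1}+A_j$, and so $(j-kN)A_j\ge N\kappa H_{j-1}/2$ with $0<j-kN\le j$. In both cases
$$
A_j\ge\frac{N\kappa}{2j}H_{j-1}\ge\frac X\lambda H_{j-1},
$$
which completes the induction.

*The sum.* Choose $x>\rho$ with $q_1=r_\infty+\rho/(x-\rho)<1$. At $w_0=\lambda/(\lambda+x)$ we have $u=1/x$, so $\sum_j|A_j|w_0^j\le q_1^N$. For $j\le aN\lambda$ we have $w_0^{-j}\le e^{xaN}$. Decrease $a$ until $e^{xa}\le q_1^{-1/2}$. The required sum is then at most $q_1^{N/2}$, and we take $q=\sqrt{q_1}$. ∎

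**Lemma A.2.** *After increasing $\lambda_0$, there is $C_1$ depending only on $r$ such that, for $\lambda\ge\lambda_0$, the function $f$ has no pole in $|w|\le1$ and $S_\lambda:=\max_{|w|\le1}|f|\le C_1$. If $r$ is A-stable, then also $S_\lambda\le1+C_1/\lambda$.*

*Proof.* The disc corresponds to $|\lambda-z|\ge\lambda$, that is, to $\operatorname{Re}z\le|z|^2/(2\lambda)$, together with infinity. Since $|r_\infty|<1$, there is $R_0$ such that $|r|\le1$ for $|z|\ge R_0$.

The remaining points have $\operatorname{Re}z\le R_0^2/(2\lambda)$. For large $\lambda$ they lie in a fixed pole-free set $\{|z|\le R_0,\ \operatorname{Re}z\le\varepsilon_0\}$, on which $r$ is bounded and Lipschitz. This proves the first bound. For the second, compare $r(z)$ with $r(\mathrm i\operatorname{Im}z)$ when $\operatorname{Re}z>0$. ∎

**Lemma A.3.** *If $Q\ge0$, $\mathbf 1^\top Q=\mathbf 1^\top$ and $Qp=p$, then $\|Q\|\le1$. If $|E|\le\varepsilon\Pi$ and $|E'|\le\varepsilon\Pi$, then $|EYE'|\le\varepsilon^2\|Y\|\Pi$ for every matrix $Y$.*

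*Proof.* Cauchy–Schwarz gives $|(Qx)_i|^2\le p_i\sum_jQ_{ij}|x_j|^2/p_j$. Divide by $p_i$ and sum over $i$. For the second claim, each column of $E'$ has norm at most $\varepsilon$, and $|(Ey)_i|\le\varepsilon p_i\sum_j|y_j|\le\varepsilon p_i\|y\|$. ∎

### A.2 Proof of Theorem 1

Take $N=1$ in part (a). Put $\lambda=\gamma/\sigma$ and $t=N\gamma/T\ge C$. Since $T\ge\sigma$, either hypothesis gives $\lambda\ge\lambda_0$ when $C$ is large. Also $\gamma L=\lambda(I-P^{-1})$, so $r(\gamma L)^N=A(P)$.

Let $M=\lfloor aN\lambda\rfloor+1$ and split
$$
A(w)=\sum_{j<M}A_jw^j+w^MF(w).
$$
The first sum is nonnegative at $w=P$. Indeed, its coefficients are nonnegative, and only $I$ and powers $P^j$ with $j\ge k$ occur. Lemmas A.1 and A.2 and the maximum principle give
$$
F(1)\ge1-q,\qquad\max_{|w|\le1}|F|\le S_\lambda^N+1 .
$$

Write $F(w)=\sum_{i=0}^{k-1}w^iF_i(w^k)$. Averaging over the $k$th roots of unity shows that each $F_i$ obeys the same modulus bound. By Lemma A.3, $P^k$ is a contraction. Hence $\|F_i(P^k)\|\le S_\lambda^N+1$.

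Let $s=\lfloor M/(2n)\rfloor$. Then $s\ge at/2-1$, and $s\ge1$ for large $C$. Every $j\ge sn$ is a sum of $s$ integers that are each at least $n$. Multiplying the corresponding estimates (1) gives $|P^j-\Pi|\le2^{-s}\Pi$. Now
$$
P^{M+i}F_i(P^k)-F_i(1)\Pi=(P^{sn}-\Pi)\,F_i(P^k)\,(P^{M+i-sn}-\Pi).
$$
Apply Lemma A.3 and sum over $i$ to obtain
$$
r(\gamma L)^N\ge\Big(1-q-4k\,2^{-at}(S_\lambda^N+1)\Big)\Pi. \tag{A.3}
$$

In (a), the last term in the bracket is at most $4k(C_1+1)2^{-aC}$.

In (b), the restriction $\gamma^2\ge C\sigma T$ gives
$$
S_\lambda^N\le e^{C_1N\sigma/\gamma}\le e^{C_1t/C}.
$$
If $C\ge C_1/(a\log2)$, the last term is therefore at most $8ke^{C_1}2^{-aC}$.

For large $C$ both bounds are below $(1-q)/2$. The theorem follows with $\beta=(1-q)/2$. ∎

### A.3 Proof of Theorem 2 and Remark 1

*Sufficiency.* Let $L$ be Metzler and put $T=2t_{1/2}(L)$. Then $|e^{TL}-\Pi|\le\Pi/4$. The matrices $(I-TL/n)^{-1}$ are nonnegative, and their $n$th powers tend to $e^{TL}$. Thus $(T/n,n)$ is 1-admissible, hence $k$-admissible, for all large $n$.

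Theorem 1(a) gives (ii). For A-stable $r$ and any $\gamma>0$, taking $n$ large in Theorem 1(b) gives (iv). Clearly (iv) implies (ii), and (ii) implies (iii).

*Necessity.* For $0<\eta<1/4$ and $b\in\{2,1/2\}$, set
$$
p=(\eta,\eta,1-2\eta)^\top,\quad v=(1,-1,0)^\top,\quad E=\tfrac12vv^\top,\quad L=\Pi-I-(b-1)E .
$$
This matrix is reversible. Its eigenvalues are $0,-1,-b$, with spectral projectors $\Pi$, $I-\Pi-E$ and $E$. Their entries have modulus at most one, so $t_{1/2}\le\log(4/\eta)/\min(1,b)$. Furthermore,
$$
r(\gamma L)_{12}=\eta\big(1-r(-\gamma)\big)+\tfrac12\big(r(-\gamma)-r(-b\gamma)\big).
$$
The first term is $O(\eta)$ uniformly in $\gamma$. The second is asymptotic to $\frac c2(1-b^{-k})\gamma^{-k}$.

If $c(1-b^{-k})<0$, this entry is therefore negative at $\gamma=C^{-1}\eta^{-1/k}$, for a suitable $C$ and all small $\eta$.

For $b=2$ the matrix is Metzler, and this settles the case $c<0$. If $c>0$ and $r_\infty\ge1$, then
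$$
r(\gamma L)_{31}=(1-2\eta)(1-r(-\gamma))<0
$$
for all large $\gamma$. If $r_\infty<0$, then $r(\gamma L)_{11}\to\eta+r_\infty(1-\eta)$, which is negative for small $\eta$. In these last two cases $\gamma_r=\infty$. Thus (iii) fails whenever (P) fails.

For Remark 1, take $b=1/2$ and $c>0$. The eigenvectors $p$, $(1,1,-2)^\top$ and $v$ remain independent as $\eta\to0$, so $K$ stays bounded. ∎

### A.4 Proof of Corollary 3

Diagonalization gives $|(P^j-\Pi)_{il}|\le K(1+\sigma\delta)^{-j}$. For $\sigma>\gamma_0$, we obtain a 1-admissible pair by taking
$$
n=\left\lceil\frac{\log(2K/p_*)}{\log(1+\sigma\delta)}\right\rceil .
$$
Since $\log(1+x)\ge x/(1+x)$ and $\log(2K/p_*)>1$, it satisfies $T\le2(\sigma+\delta^{-1})\log(2K/p_*)$. Apply Theorem 1(a) and let $\sigma\downarrow\gamma_0$.

For the second bound, take $\sigma=\delta^{-1}(2K/p_*)^{1/k}$. Then $|P^j-\Pi|\le\Pi/2$ for all $j\ge k$, so $(\sigma,k)$ is $k$-admissible. ∎

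### A.5 Proof of Theorem 4

(a) If $\gamma\tau\ge t_\varepsilon(L)$, then (4) and $e^{tL}\ge0$ give
$$
r(\gamma L)\ge\int_\tau^\infty g(t)e^{\gamma tL}\,dt\ge\Big(G(\tau)-\varepsilon\int_\tau^\infty|g|\Big)\Pi\ge0 .
$$

(b) On $[0,\theta)$ the function $G$ is nonnegative and nonincreasing. It is analytic and not identically zero, so it is positive there. By (a), $\limsup_{\varepsilon\downarrow0}\Gamma_r(\varepsilon)\le1/\theta$.

It remains to prove the lower bound when $\theta<\infty$. There are $\tau$ arbitrarily close to $\theta$ with $g(\tau)<0$ or $G(\tau)<0$. Fix one, and choose $y>0$ such that $G(\tau)+yg(\tau)<0$. For a large integer $b$, put
$$
\gamma=\frac{\log b}\tau,\qquad W=y(b+1)\gamma\ge1 .
$$

Let $L$ be the Kronecker sum of $b+1$ two-state generators of the form $\Pi_\alpha-I$. The first $b$ have stationary law $(1/2,1/2)$, and the last has stationary law $(1,W)/(1+W)$. This generator is irreducible, Metzler and reversible.

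The ratios $(e^{tL})_{ij}/p_i$ factor over the coordinates. They lie between $(1-e^{-t})^{b+1}$ and $(1+We^{-t})(1+e^{-t})^b$. Hence
$$
t_\varepsilon(L)\le\log(b+W)+O_\varepsilon(1)=(1+o(1))\log b .
$$

Choose states $i,j$ that differ in all of the first $b$ coordinates and share the rare value of the last. Then
$$
\frac{r(\gamma L)_{ij}}{p_i}
=\int_0^\infty g(t)(1-e^{-\gamma t})^b\,dt+y\int_0^\infty g(t)\,d\big[(1-e^{-\gamma t})^{b+1}\big].
$$
As $b\to\infty$, both powers tend to zero for $t<\tau$ and to one for $t>\tau$. By dominated convergence and weak convergence, the right side tends to $G(\tau)+yg(\tau)<0$.

Thus $\gamma_r(L)\ge(\log b)/\tau$ for large $b$, and $\Gamma_r(\varepsilon)\ge1/\tau$. Let $\tau\to\theta$.

(c) Let $\mu_N$ be the $N$-fold convolution of the signed measure in (4), including its atom $r_\infty$ at zero. Choose $\alpha>0$ with $\Lambda=\int e^{2\alpha t}\,d|\mu_1|<\infty$. For $C\ge1$,
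$$
\xi:=\int_{t>CN}(t-N)^2\,d|\mu_N|\le C_\alpha(\Lambda e^{-\alpha C})^N .
$$
This tends to zero as $C\to\infty$, uniformly in $N\ge1$.

Second-order accuracy gives $\int d\mu_N=1$ and $\int(t-N)^2d\mu_N=0$. Fix a real $y$ with $|r(\mathrm iy)|<1$. If $\mu_N\ge0$ on $[0,CN]$, then
$$
\operatorname{Re}\big(e^{-\mathrm iyN}r(\mathrm iy)^N\big)
=1+\int\Big[\cos\big(y(t-N)\big)-1+\tfrac12y^2(t-N)^2\Big]d\mu_N\ge1-\tfrac12y^2\xi ,
$$
because the bracket lies between $0$ and $y^2(t-N)^2/2$. The left side is at most $|r(\mathrm iy)|<1$. This is a contradiction for a large $C$ independent of $N$, so $\theta(r^N)\le CN$. ∎

### A.6 Proof of Proposition 5

The density in (4) for $r_{02}^N$ is given by a standard Laplace transform:
$$
g_N(t)=2^Ne^{-t}\frac{\sqrt\pi}{(N-1)!}\Big(\frac t2\Big)^{N-1/2}J_{N-1/2}(t).
$$
Since $j_{\nu,1}>\nu$, it is nonnegative on $[0,\tau]$, where $\tau=N/2$.

Convolving the bound $|g_1(t)|\le2te^{-t}$ gives $|g_N(t)|\le2^Ne^{-t}t^{2N-1}/(2N-1)!$. Hence
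$$
\mathfrak m:=\int_0^\tau g_N\le e^{3\tau}\int_0^\infty e^{-3t}|g_N(t)|\,dt\le(e^{3/2}/8)^N<3/5 .
$$

The function $F(z)=\int_0^\infty g_N(\tau+t)e^{tz}dt$ is rational and bounded on $\operatorname{Re}z\le0$, with $F(0)=1-\mathfrak m$. A-stability gives $|F|\le1+\mathfrak m$ on the imaginary axis, and hence on the half-plane. By Lemma A.3, $e^{tL}$ is contractive, so $\|F(\gamma L)\|\le1+\mathfrak m$.

Put $E=e^{N\gamma L/4}-\Pi$, so that $|E|\le\Pi/2$. Discarding the nonnegative integral over $[0,\tau]$ and using Lemma A.3, we obtain
$$
r_{02}(\gamma L)^N\ge(1-\mathfrak m)\Pi+EF(\gamma L)E\ge\frac{3-5\mathfrak m}4\,\Pi>0 .\qquad∎
$$

### A.7 Proof of Theorem 6

Reversing the order of summation in the explicit Padé polynomials [15, Section IV.3] gives
$$
r_{m-k,m}(-x)=c\,x^{-k}\frac{U(-1/x)}{V(1/x)},\qquad c=(-1)^{m-k}\frac{m!}{(m-k)!},
$$
where, with $(x)_i$ the rising factorial,
$$
U(y)=\sum_i\binom{m-k}i(m+1)_iy^i,\qquad V(y)=\sum_i\binom mi(m-k+1)_iy^i .
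$$
This proves the parity statement. Assume from now on that $m-k$ is even.

The $i$th coefficients of $U(y/m^2)$ and $V(y/m^2)$ tend to $1/i!$ and are bounded by $2^i/i!$. Both polynomials therefore converge locally uniformly to $e^y$. In particular, for large $m$ all poles of $s\mapsto r(-m^2s)$ lie in $|s|<1$. Laplace inversion gives
$$
\psi_m(t):=\frac{m^{2k-2}}c\,g(t/m^2)=\frac1{2\pi\mathrm i}\oint_{|s|=1}e^{st}s^{-k}\frac{U(-1/(m^2s))}{V(1/(m^2s))}\,ds .
$$
Consequently, locally uniformly for complex $t$,
$$
\psi_m(t)\to\psi(t)=\sum_{j\ge0}\frac{(-2)^jt^{j+k-1}}{j!\,(j+k-1)!}=(t/2)^{(k-1)/2}J_{k-1}(\sqrt{8t}).
$$

The entire functions $\psi_m(t)/t^{k-1}$ also converge locally uniformly. Their limit is positive on $[0,t_*)$ and negative just after $t_*=j_{k-1,1}^2/8$. The first sign change of $g$ is therefore at $(t_*+o(1))/m^2$.

For bounded $t$,
$$
G(t/m^2)=1-cm^{-2k}\int_0^t\psi_m=1-O(m^{-k}),
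$$
which is positive for large $m$. The horizon is then the first sign change of $g$, and the asymptotic formula follows. ∎

### A.8 Proof of Theorem 7

Throughout, $h$ is sufficiently small and $C$ may change from line to line.

*A positive resolvent.* In one dimension, (5) is pentadiagonal with entries $O(h^{-2})$. Its nearest-neighbour entries are at least $a_-/(2h^2)$. Its second-neighbour entries have modulus at most $B/h$.

Put $\Lambda=1+4B/a_-$ and $Q_{ij}=(\Lambda h)^{|i-j|}$. For $i\ne j$, separating the two neighbours of $i$ in the direction of $j$ gives
$$
\frac{(LQ)_{ij}}{Q_{ij}}\ge\Big(\frac{a_-}{2\Lambda}-\frac B{\Lambda^2}\Big)h^{-3}-Ch^{-2}\ge\frac{a_-}{4\Lambda}h^{-3}-Ch^{-2}.
$$
For $i=j$ the ratio is at least $-Ch^{-2}$.

For $L_h$ and $Q^{\otimes d}$, these ratios add over the coordinates. With $\sigma=8\Lambda h^3/a_-$, the matrix $Z=(I-\sigma L_h)Q^{\otimes d}$ therefore has negative off-diagonal entries. Its column sums equal those of $Q^{\otimes d}$ and are positive. Thus $Z$ is a nonsingular M-matrix, and
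$$
P=(I-\sigma L_h)^{-1}=Q^{\otimes d}Z^{-1}>0 .
$$
The columns of $P$ sum to one. For $\lambda=\gamma/\sigma\ge1$,
$$
(I-\gamma L_h)^{-1}=\lambda^{-1}\sum_{j\ge0}(1-1/\lambda)^jP^{j+1}>0 .
$$
Hence $\gamma_0\le\sigma$.

*The stationary vector.* In one dimension, Perron's theorem applied to $P$ gives $p>0$ with $Lp=0$. All its fluxes vanish, so
$$
|p_{i+1}-p_i|\le(Bh/a_-)\max_{-1\le l\le2}p_{i+l}. \tag{A.4}
$$
Fix $i$, and let $j$ maximize $2^{-|i-j|}p_j$. Then $p_v\le2^{|v-j|}p_j$ for all $v$. If $j\ne i$, (A.4) shows that the neighbour of $j$ towards $i$ has mass at least $(1-4Bh/a_-)p_j>p_j/2$. This contradicts maximality.

Thus $j=i$, and (A.4) gives $|p_{i+1}/p_i-1|\le4Bh/a_-$. There are $1/h$ nodes, so $p_i\asymp h$. In $d$ dimensions the stationary vector is a product, with entries comparable to $h^d$.

*Energy.* In one dimension write $\phi_i=p_iv_i$, with $v$ real. Subtracting $v_i$ times the zero stationary flux gives
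$$
\mathcal J_i=-a_ip_{i+1}\frac{v_{i+1}-v_i}h+\sum_lb_{il}p_{i+l}(v_{i+l}-v_i).
$$
Summation by parts yields
$$
-\langle\phi,L\phi\rangle\ge\big((Ch)^{-1}-C\big)\sum_i(v_{i+1}-v_i)^2 .
$$
Summing over grid lines, we obtain
$$
-\langle\phi,L_h\phi\rangle\ge C^{-1}\mathcal E(v),\qquad\mathcal E(v)=h^{d-2}\sum_{x\sim x'}(v_x-v_{x'})^2. \tag{A.5}
$$
Applied to real and imaginary parts, (A.5) shows that an eigenvector whose eigenvalue has nonnegative real part is a multiple of $p$. Since $\mathbf 1^\top p=1$, the vector $p$ is not in the range of $L_h$. Hence $L_h\in\mathcal L$.

*Mixing.* Let $\|v\|_s$ be the $\ell^s$ norm with weights $p$, and suppose $\sum_xp_xv_x=0$. For every $\varrho>0$,
$$
\|v\|_2^2\le C\varrho^2\mathcal E(v)+C\varrho^{-d}\|v\|_1^2 .
$$
For $h\le\varrho\le1$, this is the discrete Poincaré inequality summed over boxes with sides comparable to $\varrho$. For $\varrho<h$ it follows from $p_x\asymp h^d$. For $\varrho>1$ it follows from the Poincaré inequality on the whole grid. Optimizing in $\varrho$ gives Nash's inequality,
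$$
\|v\|_2^{2+4/d}\le C\mathcal E(v)\|v\|_1^{4/d}. \tag{A.6}
$$

Let $\phi^{(j)}=(P^j-\Pi)e_x$ and $y_j=\|\phi^{(j)}\|^2$. These vectors have zero sum and unweighted $\ell^1$ norm at most two. Take the inner product of $(I-\sigma L_h)\phi^{(j)}=\phi^{(j-1)}$ with $\phi^{(j)}$. By (A.5) and (A.6),
$$
y_j+C^{-1}\sigma y_j^{1+2/d}\le y_{j-1}.
$$
Also $\sigma y_j^{2/d}\le\sigma y_0^{2/d}=O(h)$. As long as $y_j>0$, it follows that $y_j^{-2/d}\ge y_{j-1}^{-2/d}+C^{-1}\sigma$. Therefore $y_j\le C(j\sigma)^{-d/2}$.

The same estimate holds for the adjoint $P^*=\operatorname{diag}(p)P^\top\operatorname{diag}(p)^{-1}$. It is positive, has unit column sums and fixes $p$, and $L_h^*$ has the same quadratic form as $L_h$. Hence
$$
\frac{|(P^{2j}-\Pi)_{xx'}|}{p_x}=\big|\langle(P^{*j}-\Pi)e_x,(P^j-\Pi)e_{x'}\rangle\big|\le C(j\sigma)^{-d/2}.
$$
Choosing $j\sigma$ of sufficiently large constant size gives a 1-admissible pair $(\sigma,2j)$ with $T\le C$. This proves (a), and Theorem 1 gives (b).

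*Failure for $c<0$.* The eigenvalues of the Neumann Laplacian are $-\omega_\xi$, where
$$
\omega_\xi=4h^{-2}\sum_{\alpha=1}^d\sin^2(\pi\xi_\alpha h/2),\qquad \xi\in\{0,\dots,h^{-1}-1\}^d .
$$
They satisfy $4|\xi|^2\le\omega_\xi\le\pi^2|\xi|^2$. Fix $\gamma>0$. Since $r_\infty=0$ and $c<0$,
$$
\operatorname{tr}r(\gamma L_h)\le C_\gamma-C_\gamma^{-1}\sum_{\xi\ne0}|\xi|^{-2k}.
$$
For $d\ge2k$ the sum diverges as $h\to0$. Some diagonal entry is therefore negative on every sufficiently fine mesh, which proves (c). ∎
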